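# On the limits of local Fourier analysis and quantifier elimination: two undecidable multigrid problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of grids, local Fourier analysis and cylindrical algebraic decomposition determine the convergence rate of a multigrid method and its optimal damping parameters exactly. We show that no algorithm does the same for arbitrarily many grids. This holds for the one-dimensional Laplace equation with linear elements and Galerkin coarsening, provided the smoother may be any finite list of multicolor Jacobi sweeps with any number of colors.

The first result concerns symmetric V-cycles with one free damping parameter and all damping parameters in $[0,2]$. The parameter sets on which such a cycle meets a rational bound for its rate are exactly the effectively closed subsets of $[0,2]$. In particular, there is one cycle for which it is undecidable whether the two-grid rate is the true rate, and there is one for which no optimal damping parameter is computable.

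The second result concerns nonsymmetric W-cycles with unrestricted rational damping parameters. No algorithm separates the cycles that are exact after a level-independent number of iterations from those that diverge on all sufficiently fine grids.

## I. Introduction

In this paper, we ask how far the convergence analysis of multigrid methods can be automated. Local Fourier analysis (LFA), which goes back to Brandt [2], expresses the rate of a two-grid method as a supremum over frequencies. Such a supremum can be resolved by quantifier elimination, for instance by cylindrical algebraic decomposition (CAD), cf. [3]. Takacs [1] proposed this combination as a general tool, see also [4], [5]. For the one-dimensional Laplace equation and Jacobi smoothing, he obtains the two-grid rate as a piecewise polynomial in the damping parameter $\tau$, with minimum $1/9$ at $\tau=2/3$.

LFA has been extended to three grids [6] and to periodic stencils [7]. It has been automated [8], combined with parameter optimization [9], and justified for several boundary conditions [10]. The rates computed in this way refer to a fixed number of grids, whereas one wants a rate that holds for all numbers of grids. For the latter, there are sufficient conditions for convergence [11], [13], an exact variational formula [12], and examples in which two-grid convergence does not carry over to the V-cycle [14]. To our knowledge, it was not known whether this rate can be determined by an algorithm.

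We give two negative answers. Both keep the equation, the discretization and the grid transfer of [1]. Only the smoother is more general: it is a finite list of damped Jacobi sweeps, each acting on one residue class of nodes modulo a period $N$. The period is part of the input, and the same list is used on all levels. This setting is introduced in Sec. II.

In Sec. III, we consider symmetric V-cycles with a free parameter $\tau\in[0,2]$. For a fixed number of grids, the set of $\tau$ for which the rate is at most a given number is a finite union of points and intervals. For arbitrarily many grids, we show that exactly the effectively closed sets occur, even if all damping parameters lie in $[0,2]$. This result concerns exact questions, which are the ones that CAD answers. In Sec. IV, we show that for nonsymmetric W-cycles with unrestricted damping parameters even a rough prediction is impossible. In both constructions, LFA is exact for every fixed number of grids, so the boundary plays no role.

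Undecidability is known for other spectral problems, like bounded matrix products [15] and gaps of spin chains [16]. The closest result that we know is Moosbrugger's theorem [17] that positivity is undecidable for polynomial recursions. Lemma 3 below is a version of it for rational recursions with a real parameter, and rests on the same idea. The main work in Sec. III is to make a symmetric V-cycle execute such a recursion exactly.

## II. Finite element method and multicolor smoothers

We consider $-u''=f$ on $(0,1)$ with $u(0)=u(1)=0$. Fix a period $N\ge1$. Grid level $k$ consists of $N2^k$ equal cells. Let $V_k$ be the space of continuous piecewise linear functions with zero boundary values, and let $K_k$ be the stiffness matrix. Norms, adjoints and orthogonality in $V_k$ refer to the energy norm $\|u'\|_{L^2}$.

A *sweep* with color $j\in\{0,\dots,N-1\}$ and damping parameter $\omega$ is the update
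$$
\underline u\leftarrow \underline u+\omega\,\chi_j(\operatorname{diag}K_k)^{-1}(\underline f-K_k\underline u),
$$
where the diagonal 0-1 matrix $\chi_j$ selects the nodes $i\equiv j \pmod N$. For $N=1$, this is the damped Jacobi method. For $N=2$ and $\omega=1$, it is one half of a red-black Gauss–Seidel step. The iteration matrix of a sweep is self-adjoint. It has norm at most $1$ if $N\ge2$ and $\omega\in[0,2]$.

A *cycle* is given by $N$, by two finite lists of sweeps for pre- and post-smoothing, and by the number $\gamma$ of recursive calls. The V-cycle has $\gamma=1$ and the W-cycle has $\gamma=2$. We use the canonical embedding as prolongation, use Galerkin coarse-grid matrices, and solve exactly on level $0$. The iteration matrices are
$$
E_0=0,\qquad E_k=S_k'\,\big(I-\Pi_{k-1}+E_{k-1}^{\gamma}\Pi_{k-1}\big)\,S_k. \tag{1}
$$
Here $S_k$ and $S_k'$ belong to the two smoothers, and $\Pi_{k-1}$ is the orthogonal projection onto $V_{k-1}$. Replacing $E_{k-1}$ by $0$ gives the two-grid method. The *rate* of the cycle is
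$$
q:=\sup_{k}\rho(E_k),
$$
where $\rho$ is the spectral radius. The cycle is *symmetric* if the second list is the first one reversed. In this case $\rho(E_k)=\|E_k\|$.

### A. The smoothers that can be built from sweeps

We represent an error by the values of its derivative on the cells, and we group the cells into consecutive blocks of $N$. Put
$$
\alpha_{ij}:=e_i-e_j\in\mathbb Q^N,\qquad D_{ij}(t):=I+\tfrac{t-1}{2}\,\alpha_{ij}\alpha_{ij}^T .
$$
A sweep with color $j\ne0$ preserves the sum of the two slopes next to a relaxed node and multiplies their difference by $1-\omega$. So it acts on each block as $D_{j,j+1}(1-\omega)$. This matrix fixes the constant vector, and we identify it with its restriction to
$$
W:=\{v\in\mathbb Q^N: v_1+\dots+v_N=0\}.
$$

**Lemma 1.** *Let $N\ge5$.*

*(a) Every linear map $S:W\to W$ is a product of sweeps with rational damping parameters.*

*(b) If $N$ is a power of two, there is a rational $c_1\in(0,1]$, depending only on $N$, such that $c_1S$ is a product of sweeps with rational damping parameters in $[0,2]$ whenever $\|S\|\le3$.*

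*The number $c_1$ and the factorizations can be computed.*

*Proof.* The rational sweeps with $\omega\ne1$ are closed under inversion, so their products form a group. We first show that this group is $GL(W)$.

For $\omega=2$, we obtain the transpositions of adjacent cells. So the group contains all permutations and all $D_{ij}(t)$ with rational $t\neq0$. The symmetric matrix $U:=D_{13}(3)D_{24}(3)$ preserves the plane with basis $\alpha_{12},\alpha_{34}$. Hence $Z:=UD_{12}(4)U^{-1}$ is the identity on the orthogonal complement of this plane. On the plane, we have
$$
U=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad
Z=\begin{pmatrix}5&2\\-2&0\end{pmatrix},\quad
Z^{-1}D_{12}(t)ZD_{34}(1/t)=\begin{pmatrix}1&0\\ \frac52(t-1)&1\end{pmatrix}.
$$
Using permutations and products, we obtain $I+\alpha_{ij}v^T$ for all $v\in W$ with $v_i=v_j=0$.

Let $v_0:=e_1+e_2-2e_4$. The commutator of $I+s\alpha_{12}\alpha_{34}^T$ and $I+\alpha_{35}v_0^T$ is $I+s\alpha_{12}v_0^T$. So we obtain $I+\alpha_{ij}v^T$ for all $v\in W$ orthogonal to $\alpha_{ij}$. These maps include all elementary matrices for the basis $(\alpha_{j,j+1})_j$, which generate $SL(W)$. As $\det D_{12}(t)=t$, the group is $GL(W)$.

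Now fix a basis of $W$ in which $D_{12}(t)=\operatorname{diag}(t,1,\dots,1)$. Gaussian elimination with complete pivoting writes $S$ as a product of two permutation matrices, at most $N^2$ elementary matrices with off-diagonal entry in $[-1,1]$, and a diagonal matrix bounded in terms of $N$ and $\|S\|$. The diagonal matrix is a product of fixed conjugates of matrices $D_{12}(t)$, where $t=0$ is allowed. This proves (a).

For the elementary matrices, we can use
$$
\begin{pmatrix}1&2-2t\\0&1\end{pmatrix}
=\begin{pmatrix}1&2\\0&1\end{pmatrix}\begin{pmatrix}t&0\\0&1\end{pmatrix}\begin{pmatrix}1&-2\\0&1\end{pmatrix}\begin{pmatrix}1/t&0\\0&1\end{pmatrix},
\qquad \tfrac12\le t\le\tfrac32 .
$$
Only finitely many fixed invertible matrices occur, and we factor them once. So there is a computable integer $C$, depending only on $N$, such that every $S$ with $\|S\|\le3$ is a product of sweeps $D(t_i)$ with $\prod_i\max(1,|t_i|)\le C$.

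For (b), label the cells of a block by the elements of $\mathbb F_2^n$, where $N=2^n$. For $a\neq0$, the product of $D_{i,i+a}(t)$ over the $N/2$ pairs $\{i,i+a\}$ multiplies a character $\chi$ by $t$ if $\chi(a)=-1$, and fixes it otherwise. The product over all $a\ne0$ is therefore $t^{N/2}I$ on $W$, and any of its factors $D_{ij}(t)$ can be placed first. So for rational $0<|t|\le1$, both $t^{N/2}I$ and $t^{N/2}D_{ij}(1/t)$ are products of sweeps with parameters in $[0,2]$. Applying this to all factors with $|t_i|>1$ gives (b) with $c_1:=C^{-N/2}$. ∎

### B. Smoothers that couple two scales

From now on, let
$$
N=2mR,\qquad R=2^p,\qquad p\ge2\text{ even}.
$$
Then the spaces $V_i$ also exist for $-p\le i<0$. The derivatives of the functions in $V_i$ orthogonal to $V_{i-1}$ are spanned by Haar functions, one for each cell of level $i-1$. Let $z_i\in\mathbb R^{mR2^i}$ be the coefficients of the error with respect to these $L^2$-normalized functions, ordered from left to right. Each block of level $k\ge1$ carries $mR$ entries of $z_k$ and $m$ entries of $z_{k-p}$.

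We use the following convention: *a matrix that is applied to a longer vector acts on its consecutive pieces*. So $G$ also stands for $I\otimes G$.

Let $G,G'\in\mathbb R^{mR\times mR}$, $H\in\mathbb R^{m\times mR}$ and $H'\in\mathbb R^{mR\times m}$. We consider the smoothers
$$
S_k:(z_k,z_{k-p})\mapsto(Gz_k,\;Hz_k),\qquad
S_k':(z_k,z_{k-p})\mapsto(G'z_k+H'z_{k-p},\;0), \tag{2}
$$
which leave all other components unchanged.

The Haar functions involved correspond to unit vectors in $\mathbb R^N$ with nonzero entries $\pm2^{-1/2}$ and $\pm2^{-(p+1)/2}$. As $p$ is even, the product of any two such entries is rational. So every rational matrix acting on these $mR+m$ coefficients defines a linear map of $W$, and Lemma 1 applies to it.

Define matrices $T_n$ of order $mR^n$ by
$$
T_0:=0,\qquad T_n:=G'G+H'\,T_{n-1}^{\gamma^p}\,H. \tag{3}
$$

**Lemma 2.** *(a) For the smoothers (2), $E_k$ is an orthogonal direct sum of a zero matrix and of one or more copies of each of the matrices*
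$$
T_{\lceil (k-r)/p\rceil}^{\gamma^r},\qquad 0\le r<\min(p,k).
$$
*The two-grid iteration matrix is a direct sum of zero and copies of $T_1$.*

*(b) Let $\gamma=1$, $G'=G^T$ and $H'=H^T$, and multiply both smoothers, as maps of $W$, by $c\in(0,1]$. Then $q=\sup_n\|T_n\|$ and the two-grid rate is $\|T_1\|$, where $T_n$ is formed with $cG$ and $c^pH$ in place of $G$ and $H$.*

*Proof.* Let $F_i:=0$ for $i\le0$ and $F_i:=I\otimes T_{\lceil i/p\rceil}$ for $i\ge1$, acting on $z_i$. We claim that $E_k$ multiplies $z_{k-r}$ by $F_{k-r}^{\gamma^r}$ for $0\le r<p$ and annihilates $V_{k-p}$. This is true for $k=0$.

If it is true for $k-1$, the middle factor in (1) keeps $z_k$, multiplies $z_{k-r}$ by $F_{k-r}^{\gamma^r}$ for $1\le r\le p$, and annihilates $V_{k-p-1}$. Composing with (2) and using (3) gives the claim for $k$. The two-grid case is the same calculation with $E_{k-1}=0$.

In case (b), the same induction shows that $z_{k-r}$ is multiplied by $c^{2r}F_{k-r}$, where $F_k=c^2G^TG+c^{2p}H^TF_{k-p}H$. Taking the supremum of the norms gives the result. ∎

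The same calculation applies on the infinite grid and gives infinitely many copies of the same summands. So LFA with $k+1$ grids yields exactly $\rho(E_k)$ for these smoothers.

## III. Analysis of the symmetric V-cycle

In this section, each damping parameter is either a fixed rational number or the free parameter $\tau\in[0,2]$. We write $q(\tau)$ for the rate.

A set $X\subseteq[0,2]$ is *effectively closed* if an algorithm lists open intervals with rational end points such that $X$ consists of the points of $[0,2]$ in none of them. The list may be empty, finite or infinite. Such a set is given to us by its algorithm.

**Theorem 1.**

*(a) For every symmetric V-cycle and every rational $\lambda$, the set $\{\tau\in[0,2]:q(\tau)\le\lambda\}$ is effectively closed.*

*(b) Given an effectively closed set $X\subseteq[0,2]$, one can compute a rational $\lambda\in(0,1)$ and a symmetric V-cycle with the following properties. Two sweeps of the pre-smoother have the parameter $\tau$, and all others have rational parameters in $[0,2]$. For all $\tau\in[0,2]$, the two-grid rate is $\lambda$, we have $\lambda\le q(\tau)<1$, and*
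$$
q(\tau)=\lambda\iff\tau\in X .
$$

*(c) If the fixed parameters may be arbitrary rationals, the number $\lambda$ in (b) can be prescribed as any square of a rational in $(0,1)$, for example $1/9$. The smoother as a whole still has norm at most $1$.*

**Corollary.** *Among the symmetric V-cycles with all damping parameters in $[0,2]$, there are the following two.*

*(i) A cycle for which no algorithm decides, given a rational $\tau\in[0,2]$, whether $q(\tau)$ equals the two-grid rate.*

*(ii) A cycle for which $q$ attains a rational minimum on $[0,2]$, but no minimizer is a computable real number.*

*Proof of the corollary.* For (i), list the interval $(\frac1{2j+1},\frac1{2j-1})$ when the $j$-th Turing machine halts, $j\ge1$. Then $\frac1{2j}\in X$ if and only if this machine does not halt.

For (ii), we use a classical construction, cf. [21], [22]. A real number is computable if a program returns, on input $n$, a rational within $2^{-n}$ of it. If the $j$-th program returns a rational on input $j+3$, list the open interval of radius $2^{-j-2}$ around that rational. These intervals cover all computable numbers and have total length at most $1/2$. So $X$ is nonempty, and it is the set of minimizers. ∎

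We prove Theorem 1 after three lemmas.

### A. Encoding the set by a rational recursion

The first lemma runs a counter machine on the logarithms of its variables. This idea is also the basis of [17].

**Lemma 3.** *Given an effectively closed $X\subseteq[0,2]$, one can compute $d$, a vector $x_0\in\mathbb Q^d$ with last entry $1$, and polynomials $f_0,\dots,f_d\in\mathbb Q[x,\tau]$ with the following properties. The recursion*
$$
x_{n+1}=\big(f_1(x_n,\tau),\dots,f_d(x_n,\tau)\big)/f_0(x_n,\tau)
$$
*is well defined for all $\tau\in[0,2]$, and $x_1$ does not depend on $\tau$. If $\tau\in X$, the last entry of every $x_n$ is positive. If $\tau\in[0,2]\setminus X$, the last entry of some $x_n$ is negative.*

*Proof.* Call a pair of integers $\nu_1\ge0$, $\nu_2\ge1$ *admissible* if $[\frac{\nu_1-2}{\nu_2},\frac{\nu_1+2}{\nu_2}]$ lies in one of the listed intervals. If $\tau\in X$, then $|\nu_2\tau-\nu_1|>2$ for all admissible pairs. Otherwise, $|\nu_2\tau-\nu_1|\le\frac12$ for some admissible pair.

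The admissible pairs can be enumerated. So we can construct a counter machine [23] that starts with zero counters, never stops, and has a distinguished increment instruction called *report*. It reports only when its first two counters hold an admissible pair, and it reports every admissible pair. Each instruction either increments a counter, or tests a counter and decrements it if it is nonzero.

Describe a configuration by the integer vector $\nu$ that consists of the counters and of a 0-1 indicator $\nu_s$ for each instruction $s$. An increment has one branch and a test has two. Number all branches by $j=1,\dots,J$, with $j=1$ for the report. Branch $j$ adds a fixed vector $\delta_j$ with entries in $\{-1,0,1\}$.

Give the zero branch of an instruction $s$ that tests counter $i$ the score $\ell_j(\nu):=2\nu_s+1-2\nu_i$. Give every other branch of an instruction $s$ the score $\ell_j(\nu):=2\nu_s$. The score of the branch actually taken exceeds all other scores by at least $1$.

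We use variables $\beta,a_i,y,g$ and write $\tilde\nu_i:=\log_\beta a_i$. Each $\beta^{8\ell_j(\tilde\nu)}$ is a Laurent monomial in $\beta$ and the $a_i$. So the weights
$$
w_j:=\beta^{8\ell_j(\tilde\nu)}\Big/\sum_{l}\beta^{8\ell_l(\tilde\nu)}
$$
are rational functions. One step of the recursion is the simultaneous update
$$
\begin{aligned}
\beta&\leftarrow\beta^2, & a_i&\leftarrow\Big(a_i\sum_jw_j\beta^{\delta_{ji}}\Big)^2,\\
y&\leftarrow y+\sum_jw_j(\delta_{j2}\tau-\delta_{j1}),\qquad & g&\leftarrow y^2+1-2w_1 .
\end{aligned}
$$
We start with $\beta_0=2^{32}J$, with $\tilde\nu$ equal to the initial configuration, and with $y=0$, $g=1$. All denominators stay positive.

We show by induction that $\|\tilde\nu-\nu\|_\infty\le\frac1{16}(1-2^{-n})$ after $n$ steps. If this holds, each score is perturbed by at most $\frac14$. So the correct branch $j^*$ satisfies $\theta_n:=1-w_{j^*}\le J\beta_n^{-4}$. Consequently,
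$$
\tfrac12\le1-\theta_n\le\sum_jw_j\beta_n^{\delta_{ji}-\delta_{j^*i}}\le1+\theta_n\beta_n^2\le2 .
$$
The error in $\tilde\nu_i$ therefore grows by at most $\log_{\beta_n}2\le2^{-n}/32$, which completes the induction. Moreover, at all times,
$$
|y-(\nu_2\tau-\nu_1)|\le6\sum_n\theta_n\le\tfrac14 .
$$

If step $n$ is not a report, the new value of $g$ is at least $1-2\theta_n>0$. If it is a report, the new value is $y^2-1+2\theta_n$. For $\tau\in X$, this is positive because $|y|\ge\frac74$. For $\tau\notin X$, some report has $|y|\le\frac34$, and the value is negative.

Finally, we let $g$ be the last entry and insert one idle step. For this, we add a variable $b$ with initial value $0$ and update $b\leftarrow1$. Each of the other updates is replaced by $b$ times that update plus $1-b$ times the initial value. ∎

### B. A Riccati recursion for the rate

The next lemma removes one level from (3) by a Schur complement. This technique is known from the spectral theory of self-similar groups, cf. [18].

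Let $H$ have size $m\times mR$, and let $G$ have $mR$ columns and any number of rows. For a positive definite $Y$ of order $m$, put
$$
\begin{pmatrix}\Phi_{11}&\Phi_{12}\\\Phi_{21}&\Phi_{22}\end{pmatrix}
:=\begin{pmatrix}H\\G\end{pmatrix}(I_R\otimes Y)\begin{pmatrix}H\\G\end{pmatrix}^T,\qquad \Delta:=I-\Phi_{22}.
$$
If $\Delta$ is positive definite, put
$$
Y':=\Phi_{11}+\Phi_{12}\Delta^{-1}\Phi_{21}. \tag{4}
$$

**Lemma 4.** *Let $T$ be symmetric positive semidefinite, of order divisible by $m$, and let $T^+:=G^TG+H^TTH$. If $\Delta$ is positive definite, then $1-\rho(T^+Y)$ and $1-\rho(TY')$ have the same sign.*

*Proof.* Let $U:=GY^{1/2}$, so that $\Delta=I-UU^T$. Then $C:=I-U^TU$ is positive definite and $C^{-1}=I+U^T\Delta^{-1}U$. Hence $Z:=HY^{1/2}C^{-1/2}$ satisfies $ZZ^T=Y'$, and
$$
I-Y^{1/2}T^+Y^{1/2}=C^{1/2}(I-Z^TTZ)\,C^{1/2}.
$$
The smallest eigenvalues of congruent matrices have the same sign. It remains to note that $\rho(Z^TTZ)=\rho(TY')$. ∎

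### C. Linearization on a sphere

The matrix $\Phi$ is linear in $Y$, whereas the recursion of Lemma 3 has high degree. Writing polynomials as Schur complements of affine matrices is a standard device, cf. [19]. In (4), however, the eliminated block must be positive definite. We can achieve this if the argument stays on a sphere.

**Lemma 5.** *Let $M(x)$ be a symmetric $2\times2$ block matrix with entries in $\mathbb Q[x]$. One can compute a symmetric $2\times2$ block matrix $L(x)$ with rational affine entries and constant $L_{11}$ that has the following property. If $|x|^2=2$ and $M_{22}(x)$ is positive definite, then $L_{22}(x)$ is positive definite and*
$$
L_{11}-L_{12}L_{22}^{-1}L_{21}=M_{11}-M_{12}M_{22}^{-1}M_{21}.
$$

*Proof.* For a sequence $u$ of indices, let $x_u$ be the product of the corresponding variables. If $M$ has degree at most $2e$, it is a sum of terms
$$
x_ux_v(ab^T+ba^T)=x_u^2aa^T+x_v^2bb^T-(x_ua-x_vb)(x_ua-x_vb)^T
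$$
with rational vectors $a,b$ and lengths $|u|,|v|\le e$. On the sphere, we have $x_u^2=2^{|u|}-\sum x_{u'}^2$, where the sum is over all $u'\ne u$ of the same length. So on the sphere, $M=A-CC^T$ with a constant matrix $A$ and a matrix polynomial $C$ of degree at most $e$.

Replace $M$ by
$$
\begin{pmatrix}A&C\\C^T&I\end{pmatrix},
$$
and assign the new rows and columns to the second block. Eliminating the identity gives back $M$. So this step preserves both the definiteness of the second block and the Schur complement. Starting from degree at most $2^j$ with $j\ge1$, we obtain $L$ after $j$ steps. ∎

### D. Proof of Theorem 1

For (a), list all open rational intervals for which there is a $k$ with $\rho(E_k(\tau))>\lambda$ throughout the interval. For each interval and each $k$, this is decided by CAD. By continuity, these intervals cover all $\tau$ with $q(\tau)>\lambda$.

We prove (b) and (c) together.

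**Step 1: The state.** Take the recursion of Lemma 3. Put $t:=1-\tau$, $m_0:=d+3$, and $\pi(v):=vv^T/|v|^2$ for $v\ne0$. With $t_0:=0$ and $t_n:=t$ for $n\ge1$, define
$$
P_n:=\pi(1,x_n)\oplus\pi(1,t_n),\qquad Y_n:=I+\varepsilon^2(P_n-P_0).
$$
The rational number $\varepsilon\in(0,1)$ will be chosen later. Rows and columns are numbered $0,\dots,d+2$. The matrix $P_0$ is rational and independent of $\tau$, and the squares of the entries of $P_n$ sum to $2$. Each $Y_n$ is positive definite with trace $m_0$, and $Y_0=I$. Our aim is that (4) maps $Y_n$ to $Y_{n+1}$.

In the vector $(f_0,\dots,f_d)$, substitute
$$
x_i=P_{0i}/P_{00},\qquad \tau=1-P_{d+1,d+2}/P_{d+1,d+1},
$$
where $P$ is a variable matrix. Clear the denominators by a power of $P_{00}P_{d+1,d+1}$ and append two zeros. This gives a polynomial vector $w(P)$ such that $w(P_n)$ is a nonzero multiple of $(1,x_{n+1},0,0)$. For $n=0$, this uses that $x_1$ is independent of $\tau$.

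Apply Lemma 5, with the entries of $P$ as variables, to $M_{11}=0$, $M_{12}=w$, $M_{22}=|w|^2$. Then $L_{22}(P_n)$ is positive definite and
$$
\big(L_{12}L_{22}^{-1}L_{21}\big)(P_n)-L_{11}=\pi(1,x_{n+1})\oplus0 . \tag{5}
$$

**Step 2: The part that does not depend on $\tau$.** Let $\vartheta\in(0,\frac12]$ be rational. For symmetric $Y$, put $P:=P_0+\varepsilon^{-2}(Y-I)$ and
$$
\Psi(Y):=\begin{pmatrix}
\vartheta I-\varepsilon^2(P_0+L_{11})&\varepsilon^3L_{12}(P)&(1-\vartheta)\varepsilon I\\
\varepsilon^3L_{21}(P)&I-\varepsilon^4L_{22}(P)&0\\
(1-\vartheta)\varepsilon I&0&I-(1-\vartheta)\varepsilon^2I
\end{pmatrix}\oplus(1-\varepsilon^4P_{0d})\oplus I_3 .
$$
We call the row of the scalar block the *test row*.

The order $n_\Psi$ of this matrix depends on neither $\vartheta$ nor $\varepsilon$. We fix the constants in the following order.

1. Choose a power of two $m>m_0$ and an even $p$ with $R=2^p\ge4m_0n_\Psi$. This fixes $N=2mR$.
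2. For (b), put $c:=c_1^3$ with $c_1$ from Lemma 1, and $\sigma:=\frac12$. For (c), put $c:=1$ and $\sigma:=\sqrt\lambda$.
3. In both cases, put $\lambda=c^2\sigma^2$ and $\vartheta:=c^{2p}/2$.
4. Choose $\varepsilon$ last. Below, we impose finitely many decidable conditions, all of which hold for small $\varepsilon$.

The map $\Psi$ is affine in $Y$. We make it linear by multiplying its constant term by $\operatorname{tr}(Y)/m_0$, which does not change $\Psi(Y_n)$. We extend it to all square matrices by applying it to the symmetric part.

As $\varepsilon\to0$, this linear map tends to $Y\mapsto\frac{\operatorname{tr}Y}{m_0}\Psi_0$, where $\Psi_0:=\vartheta I\oplus I$. So the symmetric rational block matrix $(\Psi(e_ie_j^T))_{i,j}$ tends to $I\otimes\Psi_0/m_0$. It is therefore positive definite for small $\varepsilon$.

We now follow Choi [20]. By an $LDL^T$ factorization and the four-square theorem, this block matrix is a sum of $R$ terms $v_rv_r^T$ with rational vectors $v_r$, some of which may be zero. Cut $v_r$ into $m_0$ pieces and use them as the columns of a matrix $Q_r$. With $Q:=(Q_1,\dots,Q_R)$, we obtain
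$$
\Psi(Y)=\sum_rQ_rYQ_r^T=Q\,(I_R\otimes Y)\,Q^T. \tag{6}
$$

**Step 3: Inserting the parameter.** Write $Qz=(h,g,\xi)$, where $h$ consists of the first $m_0$ entries and $\xi=(\xi_0,\xi_1,\xi_2)$ of the last three. Put $\kappa:=(1+t^2)/4\in[\frac14,\frac12]$ and $v:=(0,\dots,0,1,t)^T\in\mathbb R^{m_0}$. Define
$$
Hz:=h+\tfrac\varepsilon2\,\xi_0v,\qquad
Gz:=\Big(g,\ (\kappa-1)\xi_0+\tfrac12(\xi_1+t\xi_2)\Big). \tag{7}
$$
We use (3) and (4) with $m_0$ in place of $m$. By (6), at $Y=Y_n$ we have
$$
\Delta=\varepsilon^4L_{22}(P_n)\ \oplus\ (1-\vartheta)\varepsilon^2I\ \oplus\ \varepsilon^4(P_n)_{0d}\ \oplus\ \kappa(1-\kappa), \tag{8}
$$
$$
\Phi_{11}=\vartheta I-\varepsilon^2(P_0+L_{11})+\tfrac{\varepsilon^2}{4}vv^T,\qquad
\Phi_{12}=\Big(\varepsilon^3L_{12}(P_n),\ (1-\vartheta)\varepsilon I,\ 0,\ \tfrac\varepsilon2(\kappa-1)v\Big).
$$
The third block in (8) belongs to the test row and has the sign of the last entry of $x_n$. All other blocks are positive definite.

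If the test row is deleted from $G$, or if its block is positive, then (4) and (5) give
$$
Y'=I-\varepsilon^2P_0+\varepsilon^2\big(\pi(1,x_{n+1})\oplus0\big)+\frac{\varepsilon^2}{4}\Big(1+\frac{1-\kappa}{\kappa}\Big)vv^T=Y_{n+1}.
$$
The last equality uses $4\kappa=|v|^2$.

**Step 4: The norms.** Let $T_0=0$ and $T_n=G^TG+H^TT_{n-1}H$. If $\tau\in X$, then (8) is always positive definite. Applying Lemma 4 $n$ times shows that $1-\rho(T_nY_0)$ has the sign of $1-\rho(T_0Y_n)=1$. So $\|T_n\|<1$ for all $n$.

If $\tau\notin X$, choose $n$ such that the last entry of $x_n$ is negative. Let $G_*$ be the test row of $G$, and let $G_0$ consist of the other rows. Put
$$
\tilde T_1:=G_*^TG_*,\qquad \tilde T_{j+1}:=G_0^TG_0+H^T\tilde T_jH .
$$
By induction, $0\le\tilde T_j\le T_j$. Applying Lemma 4 $n$ times with $G_0$ shows that $1-\|\tilde T_{n+1}\|$ has the sign of
$$
1-\rho(G_*^TG_*Y_n)=\varepsilon^4(P_n)_{0d}<0 .
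$$
So $\|T_{n+1}\|>1$.

Next, we enlarge $m_0$ to $m$ by a direct sum. On the new coordinates, $H$ is zero, and $G$ consists of one additional row that reads a single coordinate. This adds a nonzero orthogonal projection as a direct summand to each $T_n$ with $n\ge1$. We then have $\|T_1\|=1$ for all $\tau$, because the last entry of $x_0$ is positive. Moreover,
$$
\sup_n\|T_n\|=1\iff\tau\in X. \tag{9}
$$

**Step 5: The sweeps.** We write the pre-smoother (2) for the pair $(\sigma G,c^{-p}H)$ as
$$
B_2\,D_{12}(t)\,B_1\,D_{12}(t)\,B_0
$$
with rational maps $B_i$ that do not depend on $\tau$. Here $G$ is filled up with zero rows, and the order of its rows is irrelevant, since only $G^TG$ enters (3). The factor $D_{12}(t)$ is the sweep with color $1$ and parameter $\tau$. It multiplies the first of the $mR$ fine coefficients of a block by $t$. We call this coefficient $\zeta$.

- $B_0$ overwrites the $m$ coarse coefficients with $c^{-p}h$, padded with zeros. It overwrites the fine coefficients with $\zeta:=\xi_0$, followed by $g$, $\xi$, the additional entry from Step 4, and zeros.
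- $B_1$ adds $\frac\varepsilon2c^{-p}\xi_0$ and $\frac\varepsilon2c^{-p}\zeta$ to the coarse coefficients $d+1$ and $d+2$, respectively. Then it sets $\zeta\leftarrow\zeta/4+\xi_2/2$.
- $B_2$ sets $\zeta\leftarrow\zeta-\frac34\xi_0+\frac12\xi_1$, erases $\xi$, and multiplies the fine coefficients by $\sigma$.

Before the final scaling, $\zeta$ equals $(\kappa-1)\xi_0+\frac12(\xi_1+t\xi_2)$, as required by (7).

As $QQ^T=\Psi(I)\to\Psi_0$ and $c^{-2p}\vartheta=\frac12$, all $B_i$ have norm at most $3$ for small $\varepsilon$. For (b), we factor the three maps $c_1B_i$ by Lemma 1(b). For (c), we factor the $B_i$ by Lemma 1(a). In both cases, the pre-smoother is $c$ times the above product, and we take the reversed list as post-smoother. By Lemma 2(b),
$$
q(\tau)=\lambda\sup_n\|T_n\|,
$$
and the two-grid rate is $\lambda\|T_1\|=\lambda$. With (9), this gives $q(\tau)\ge\lambda$ and the stated equivalence.

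Finally, as $\varepsilon\to0$, the number $\mu:=\|H^TH+\lambda G^TG\|$ tends to $\max(\vartheta,\lambda)<1$, uniformly in $\tau$. So we may assume $\mu<1$ for all $\tau\in[0,2]$. By induction, $\lambda T_n\le\mu I$, and hence $q(\tau)<1$. In case (c), the bound $\mu<1$ also shows that the smoother has norm at most $1$. ∎

## IV. Analysis of the W-cycle

In the examples above, $\|H\|<1$. So $\|T_n\|$ converges geometrically, and the rate can be approximated to any accuracy. For nonsymmetric W-cycles, this fails as well.

**Theorem 2.** *Given a Turing machine, one can compute a W-cycle with some period $N$ that has the following properties. The cycle need not be symmetric, and its rational damping parameters are not restricted to $[0,2]$.*

*(a) If the machine does not halt on the empty tape, then $E_k^N=0$ for all $k$.*

*(b) If it halts, then $\rho(E_k)\ge2$ for all sufficiently large $k$.*

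*In both cases, the two-grid iteration matrix is nilpotent.*

So no algorithm distinguishes the two cases. In particular, there is no computable bound for the number of grids that an LFA must include to detect divergence in this class.

The idea is to use the digits of a grid position as a tape. Restriction forgets one digit. The W-cycle can nevertheless store a letter, by choosing in which of its repeated calls it descends to the coarser grid.

### A. The recursion as a machine

For $\gamma=2$, $G=A$ and $G'=I$, the recursion (3) reads
$$
T_0=0,\qquad T_n=A+H'\,T_{n-1}^{R}\,H .
$$
We label the unit vectors of $\mathbb R^{mR^n}$ by $(s;a_1\dots a_n)$. Here $s$ is one of $m$ *states*, and $a_1,\dots,a_n\in\{0,\dots,R-1\}$ are the base-$R$ digits of the number of the piece of length $m$, least significant first. We regard $a_1\dots a_n$ as a tape.

The matrices are specified by three kinds of rules. Columns without a rule are zero.

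- A *local rule* $(s,a)\mapsto(s',a')$ is an entry $2$ in $A$.
- A *call rule* $(s,a)\mapsto s'$ is an entry $2$ in $H$.
- A *return rule* $s\mapsto(s',a')$ is an entry $1$ in $H'$.

Each pair $(s,a)$ will have at most one local or call rule, and each state at most one return rule. So one application of $T_n$, which we call a *step*, maps a unit vector to zero or to a unit vector times a factor of at least $2$. A call runs $R$ steps of $T_{n-1}$ on the rest of the tape and then applies the return rule. We omit the factors from now on.

### B. The program

A Turing machine can be simulated by a one-dimensional cellular automaton, cf. [24]. In a frame that moves by one position per time step, this has the following form. There are a finite alphabet $\Sigma$ with letters $\square,s_0,\star$ and a rule $\varphi:\Sigma^3\to\Sigma$. Starting from $y_1y_2\ldots=s_0\square\square\dots$, we iterate the simultaneous update
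$$
y_i\leftarrow\varphi(y_{i-2},y_{i-1},y_i),\qquad y_{-1}=y_0=\square .
$$
The letter $\star$ appears if and only if the machine halts. Every finite prefix evolves independently of the letters to its right.

We use three *modes*: reset, run and done. A *pass* over a word $y_1\dots y_l\triangleleft$, where $\triangleleft$ is an end marker, acts as follows.

- In mode reset, it writes the first $l$ letters of the initial word and reports run.
- In mode run, it performs one update. It reports done if it writes $\star$, and run otherwise.
- In mode done, it changes nothing and reports done.

Passes are performed by a finite automaton that moves from left to right. We take the three modes as its initial states, and we assume that these are not entered again during a pass.

The *entry states* are the states of this automaton and one more state, start. We add a start marker $\triangleright$ and two clock letters $\circ,\bullet$. The following table assigns a new letter and an *action* to an entry state and a letter. All other combinations are undefined.

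| entry state | letter | new letter | action |
|---|---|---|---|
| start | $\triangleright$ | $\triangleright$ | call reset |
| mode $\mu$ | $\circ$ | $\bullet$ | call $\mu$ |
| mode $\mu$ | $\bullet$ | $\circ$ | call $\mu$ |
| automaton state | in $\Sigma$ | as in the pass | call the next automaton state |
| automaton state | $\triangleleft$ | $\triangleleft$ | report the mode given by the pass |

Choose an even $p$ so large that, with $R=2^p=2M$, the letters can be identified with distinct numbers in $\{0,\dots,M-2\}$. Put $\ell(j):=(-j-2)\bmod M$.

Besides the entry states, we use waiting states $\langle X,j\rangle$ with $0\le j<M$, where $X$ is an action from the table or the action "call start". We also use final states $[\mu,j]$ with $0\le j<R$, where $\mu$ is a mode. The local rules are
$$
\begin{aligned}
(u,a)&\mapsto(\langle X,b\rangle,0)&&\text{if the table gives the letter $b$ and the action $X$},\\
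(\langle X,j\rangle,a)&\mapsto(\langle X,j-1\rangle,0)&&\text{if }j\ge1,\\
(\langle\text{report }\mu,0\rangle,a)&\mapsto([\mu,0],\ell(0)),\\
([\mu,j],a)&\mapsto([\mu,j+1],\ell(j+1))&&\text{if }j<R-1 .
\end{aligned}
$$
The call rules are $(\langle\text{call }u,0\rangle,a)\mapsto u$. The return rules are
$$
[\mu,j]\mapsto\begin{cases}
(\langle\text{call }\mu,M-1\rangle,0)&\text{if }\ell(j)=\bullet,\\
(\langle\text{call start},M-1\rangle,0)&\text{if }\ell(j)=\triangleright\text{ and }\mu=\text{done},\\
([\mu,0],\ell(0))&\text{if }\ell(j)\notin\{\bullet,\triangleright\}.
\end{cases}
$$

A *visit* to a tape position consists of $R$ steps on the tape that begins there, starting in an entry state.

**Lemma 6.** *A visit gives zero or has the following effect.*

1. *The letter is replaced by the letter $b$ from the table, and the action from the table is executed. For a call, this means a visit to the next position.*
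2. *If that call leaves $\bullet$ in the next position, this position is visited exactly once more, in the mode that it returned. Otherwise, there is no further call.*
3. *The visit ends in a state $[\mu,j]$ with $\ell(j)=b$. The returned mode $\mu$ is the one reported, or the one returned by the last call.*

*Proof.* We use induction on the length of the tape. A call beyond its end gives zero, as $T_0=0$.

The first step leads to $\langle X,b\rangle$, so the action is executed in step $b+2\le M$. By induction, the return rule reads the new letter of the next position. This letter is not $\triangleright$, since the table never calls start.

If the action is a report, or if this letter is not $\bullet$, the remaining steps lead to $[\mu,j]$ with $j=R-b-2$. If it is $\bullet$, the second call occurs in step $b+2+M\le R$ and changes $\bullet$ into $\circ$. The visit then ends with $j=M-b-2$. In both cases, the digit written last is $\ell(j)=b$. ∎

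### C. Proof of Theorem 2

Consider a visit in the state start with a nonzero result. By the table, the tape must begin with $\triangleright$, followed by clock letters, a word over $\Sigma$, and $\triangleleft$. By Lemma 6, the visit performs a sequence of passes over this word. The first pass is in mode reset, and each further pass is in the mode reported by the previous one. Therefore:

$(*)$ *Whatever the tape contains, a visit in the state start can return done only if the Turing machine halts.*

Assume that the machine does not halt, and apply $T_n$ repeatedly to an arbitrary unit vector. We count the calls made from the first position. By $(*)$, a call can be followed by another one only if it leaves $\bullet$ in the second position. The next call then leaves $\circ$ there or gives zero. So there are at most two calls.

If there is a first action, it occurs within $M$ steps. A second one occurs $M$ steps later. A final state is annihilated within $R$ steps. Hence $T_n^{2R}=0$ for all $n$. As $N=2mR\ge2R$, Lemma 2(a) gives $E_k^N=0$. For $n=1$, every call gives zero, so $T_1$ is nilpotent whether or not the machine halts.

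Now assume that the machine halts. Choose $l$ and $L$ such that $\star$ appears among the first $l$ letters after fewer than $2^L$ updates. For $n\ge L+l+3$, consider a unit vector
$$
\big(\langle\text{call start},0\rangle;\ \ 0\ \triangleright\ \circ^L\ y_1\dots y_l\ \triangleleft\ \dots\big),\qquad y_i\in\Sigma. \tag{10}
$$
In the first step, the $i$-th clock position is visited $2^i$ times and ends with the letter $\circ$. So $2^L$ passes are performed, and the mode done is returned. After $M-1$ further steps, we again have a vector of the form (10).

Thus no power of $T_n$ annihilates this vector, and $\|T_n^j\|\ge2^j$ for all $j$. By Lemma 2(a), we obtain $\rho(E_k)\ge\rho(T_{\lceil k/p\rceil})\ge2$ for all large $k$.

Finally, Lemma 1(a) turns the two smoothers (2) into lists of sweeps with rational damping parameters. ∎

## V. Concluding remarks

For multicolor smoothers with arbitrary period, the exact analysis provided by LFA and CAD cannot be extended from a fixed number of grids to all numbers of grids. For symmetric V-cycles, exact rate bounds are undecidable and optimal parameters can be uncomputable. For nonsymmetric W-cycles with unrestricted damping parameters, convergence itself is undecidable.

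The periods and the lists of sweeps in our constructions are very large, and the number $\lambda$ in Theorem 1(b) is very small. We claim nothing about smoothers of period one or two. We also leave open whether a gap as in Theorem 2 is possible for V-cycles or for symmetric W-cycles.

## References

[1] S. Takacs, *Using cylindrical algebraic decomposition and local Fourier analysis to study numerical methods: two examples*, arXiv:1502.03926.

[2] A. Brandt, *Multi-level adaptive solutions to boundary-value problems*, Math. Comp. 31 (1977).

[3] G. E. Collins, *Quantifier elimination for real closed fields by cylindrical algebraic decomposition*, Lecture Notes in Comput. Sci. 33, Springer, 1975.

[4] V. Pillwein and S. Takacs, *A local Fourier convergence analysis of a multigrid method using symbolic computation*, J. Symbolic Comput. 63 (2014).

[5] H. Hong, R. Liska and S. Steinberg, *Testing stability by quantifier elimination*, J. Symbolic Comput. 24 (1997).

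[6] R. Wienands and C. W. Oosterlee, *On three-grid Fourier analysis for multigrid*, SIAM J. Sci. Comput. 23 (2001).

[7] M. Bolten and H. Rittich, *Fourier analysis of periodic stencils in multigrid methods*, SIAM J. Sci. Comput. 40 (2018).

[8] K. Kahl and N. Kintscher, *Automated local Fourier analysis (aLFA)*, BIT 60 (2020).

[9] J. Brown, Y. He, S. MacLachlan, M. Menickelly and S. M. Wild, *Tuning multigrid methods with robust optimization and local Fourier analysis*, arXiv:2001.00887.

[10] C. Rodrigo, F. J. Gaspar and L. T. Zikatanov, *On the validity of the local Fourier analysis*, arXiv:1710.00408.

[11] W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, 1985.

[12] J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc. 15 (2002).

[13] A. Napov and Y. Notay, *When does two-grid optimality carry over to the V-cycle?*, Numer. Linear Algebra Appl. 17 (2010).

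[14] M. H. Wong, *The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations*, arXiv:2607.23391.

[15] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett. 41 (2000).

[16] J. Bausch, T. Cubitt, A. Lucia and D. Perez-Garcia, *Undecidability of the spectral gap in one dimension*, arXiv:1810.01858.

[17] M. Moosbrugger, *Positivity is undecidable for polynomial maps*, arXiv:2612.22225.

[18] R. Grigorchuk, V. Nekrashevych and Z. Šunić, *From self-similar groups to self-similar sets and spectra*, arXiv:1503.06887.

[19] J. W. Helton, S. McCullough and V. Vinnikov, *Noncommutative convexity arises from linear matrix inequalities*, J. Funct. Anal. 240 (2006).

[20] M.-D. Choi, *Completely positive linear maps on complex matrices*, Linear Algebra Appl. 10 (1975).

[21] G. Kreisel and D. Lacombe, *Ensembles récursivement mesurables et ensembles récursivement ouverts ou fermés*, C. R. Acad. Sci. Paris 245 (1957).

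[22] E. Specker, *Der Satz vom Maximum in der rekursiven Analysis*, in: Constructivity in Mathematics, North-Holland, 1959.

[23] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[24] A. R. Smith III, *Simple computation-universal cellular spaces*, J. ACM 18 (1971).
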